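# Robust Linear Regression with Log-Concave Features: How Much Can Nonlinear Predictors Gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dohmatob and Scetbon computed the smallest adversarial risk of a linear predictor, for every feature covariance and attack norm. We determine how far below this value an arbitrary predictor can go when the features are log-concave. For Euclidean attacks of strength $r$ in dimension $d$, let $m$ be the largest integer such that $m$ eigenvalues of the covariance are at least $mr^2$. The approximation term in their formula can be divided by order $m$, and no log-concave law allows more than order $m\log d$. A similar statement holds for $\ell_p$ attacks, $1\le p\le2$, with diagonal covariance. For every norm, the largest possible gain is of order exactly $d$. Under polynomial spectral decay, their rates hold for all predictors and all log-concave laws if and only if the source exponent is at least one. Below that threshold we find the optimal exponent.

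## 1 Introduction

Suppose that a label is a linear function $w_0^\top x$ of features with covariance $\Sigma$, plus noise of variance $\sigma^2$. An attacker may move each test point by $r$ in a given norm. Dohmatob and Scetbon (2023) showed that the best linear predictor has adversarial risk of order

$$\sigma^2+\min_w\big\{\|w-w_0\|_\Sigma^2+r^2\|w\|_\star^2\big\},\tag{1}$$

and they derived phase diagrams from this expression. They assume Gaussian features, but only the covariance enters (1).

For Gaussian features, a classical two-point argument shows that nonlinear predictors gain at most a constant factor. If nothing is assumed beyond the covariance, the gain is unbounded, because a fragile feature can be a nonlinear function of a robust one. Log-concavity excludes such exact dependence.

**Question 1.** *For log-concave features with a given covariance, how far below (1) can the adversarial risk of an arbitrary predictor be?*

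**Summary of Our Contributions.**

- *A lower bound for general norms.* Theorem 1 covers every predictor and every log-concave law. It rests on a translation inequality that pays for the codimension of a subspace in place of the ambient dimension.
- *Matching examples.* Theorem 2 constructs log-concave laws on which (1) is beaten. For Euclidean attacks, the two bounds agree up to one logarithm for every $\Sigma$, $w_0$ and $r$ (Theorem 3). For every norm, the largest gain is $\Theta(d)$ (Theorem 4).
- *New phase diagrams.* Under eigenvalue decay $k^{-\beta}$, nonlinear predictors can replace $\beta$ by $\beta+1$ in the robustness exponent, and can do no better (Theorem 6).

**Related works.** Javanmard et al. (2020), Xing et al. (2021) and Scetbon and Dohmatob (2023) also study linear predictors with Gaussian features. Bahmani (2024) allows general predictors and bounds their risk through a Poincaré-type constant, with explicit estimates for polynomial ridge functions. Peng and Yang (2024) obtain nonparametric rates under attack. Peter (2026) bounds the Lipschitz constants of functions fitted to noisy samples with log-concave covariates. These works do not address Question 1.

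Our reduction to two translated distributions follows Donoho and Liu (1991). The sharp bound $\int|\nabla\pi|\lesssim d$ for isotropic log-concave densities (Eskenazis et al., 2026) permits translations of length $1/d$, which limits the gain to $O(d^2)$. We need translations of length $1/\sqrt d$, and longer ones when the spectrum decays.

To obtain them we use moment measures (Klartag, 2014; Cordero-Erausquin and Klartag, 2015). The fourth-order operator and the sum-of-squares estimate in Lemma 3, and their use against functions whose Hessian is dominated by that of the potential, come from the proof of the logarithmic Brunn–Minkowski conjecture by OpenAI (2026). We reprove the form we need. The main new analytic step is the splitting in Lemma 5, which replaces dimension by codimension.

## 2 Problem Formulation

**Notations.** We write $\|\cdot\|$ for the attacker's norm, $\|\cdot\|_\star$ for its dual, $|\cdot|$ for the Euclidean norm, and $\|v\|_M^2=v^\top Mv$. The exponents $p,q$ are conjugate. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are absolute. A density $e^{-U}$ is *$\alpha$-strongly log-concave* if $U-\alpha|x|^2/2$ is convex. *Isotropic* means centered with identity covariance.

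### 2.1 Data Distribution

Let $\mathcal P(\Sigma)$ be the set of centered log-concave laws on $\mathbb R^d$ with covariance $\Sigma\succ0$. We take $x\sim\mu\in\mathcal P(\Sigma)$ and $y=w_0^\top x+z$. Here $w_0\ne0$, and $z$ is independent of $x$ with mean zero and variance $\sigma^2$.

### 2.2 Predictors and Adversarial Risks

For a Borel function $f:\mathbb R^d\to\mathbb R$ and $r>0$, set

$$E^\mu(f,r)=\mathbb E\sup_{\|a\|\le r}(f(x+a)-y)^2,\qquad \mathrm{err}_f(x)=\sup_{\|a\|\le r}|f(x+a)-w_0^\top x|.$$

These suprema are universally measurable. Moving the expectation over $z$ inside the supremum gives the first inequality below, and the triangle inequality gives the second:

$$\sigma^2+\mathbb E\,\mathrm{err}_f^2\le E^\mu(f,r)\le2\sigma^2+2\,\mathbb E\,\mathrm{err}_f^2.\tag{2}$$

For $m\ge1$ define

$$\Phi(r,m)=\min_w\Big\{\frac{\|w-w_0\|_\Sigma^2}{m}+r^2\|w\|_\star^2\Big\}.$$

This is nonincreasing in $m$, while $m\Phi(r,m)$ is nondecreasing.

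A linear predictor has $\mathrm{err}_f(x)=|(w-w_0)^\top x|+r\|w\|_\star$. So under every $\mu\in\mathcal P(\Sigma)$, the optimal linear risk is $E_{opt}(r)\asymp\sigma^2+\Phi(r,1)$, as in (1). Question 1 asks for

$$E_{lc}(r):=\inf_{\mu\in\mathcal P(\Sigma)}\ \inf_f\ E^\mu(f,r).$$

## 3 Optimal Robustness over All Predictors

### 3.1 Counting the Robust Features

**Definition 1.** Let $m_+(r)$ be the smallest integer $m\ge1$ for which some subspace $H$ of codimension at most $m$ satisfies

$$\|e\|\le r\sqrt m\,\|e\|_{\Sigma^{-1}}\quad\text{for all }e\in H.$$

Let $m_-(r)$ be the largest $m$ for which some $\Sigma$-orthonormal vectors $u_1,\dots,u_m$ satisfy

$$\sum_{j\le m}|u_j^\top a|\le1\quad\text{whenever }\|a\|\le r.$$

If there is no such $m$, put $m_-(r)=1$.

### 3.2 Main Results

**Theorem 1 (Lower bound).** *For every attack norm, every $\mu\in\mathcal P(\Sigma)$ and every predictor $f$,*

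$$E^\mu(f,r)\ge\sigma^2+c\,\Phi\big(r,\min\{d,\ m_+(r)\log(ed)\}\big).$$

**Theorem 2 (Construction).** *For every attack norm, $E_{lc}(r)\lesssim\sigma^2+\Phi(r,m_-(r))$.*

In the construction, $m$ robust features are uniform in a cross-polytope whose radius is an affine function of a fragile feature. They are uncorrelated with that feature, so a linear predictor cannot use them to recover it. Their $\ell_1$ norm recovers it with squared error $O(1/m)$.

**Theorem 3 (Matching bounds).** *Let the attack norm be $\ell_p$ with $1\le p\le2$, and let $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. If $p<2$, assume that $\Sigma$ is diagonal. Put*

$$\Lambda_k=\|(\lambda_i)_{i\ge k}\|_{p/(2-p)},\qquad m(r)=\max\big(\{1\}\cup\{k\le d:\Lambda_k\ge kr^2\}\big),$$

*so that $\Lambda_k=\lambda_k$ when $p=2$. Then for all $w_0$ and $r$,*

$$\sigma^2+\frac{\Phi(r,m(r))}{\log(ed)}\ \lesssim\ E_{lc}(r)\ \lesssim\ \sigma^2+\Phi(r,m(r)).$$

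The minimizer in $\Phi(r,m)$ lies on the regularization path of Dohmatob and Scetbon, at parameter $mr^2$ in place of $r^2$.

**Theorem 4 (Largest gain).** *Fix any norm on $\mathbb R^d$.*

*(A) For all $\Sigma,w_0,\sigma,r$, we have $E_{lc}(r)\gtrsim E_{opt}(r)/d$.*

*(B) For $\sigma=0$ and some $\Sigma,w_0,r$, we have $E_{lc}(r)\lesssim E_{opt}(r)/d$.*

## 4 Some Consequences of Our Results

### 4.1 Sparsity with Isotropic Features

Let $\Sigma=I_d/d$, and let $w_0$ have $s$ entries equal to one and the rest zero. Under $\ell_p$ attacks, $E_{opt}(r)\asymp\sigma^2+\min(r^2s^{2/q},s/d)$. Linear predictors therefore reach the order of the trivial risk at $r_0=s^{1/p-1/2}/\sqrt d$.

**Theorem 5.** *For $1\le p\le2$, we have $\sigma^2+V/\log(ed)\lesssim E_{lc}(r)\lesssim\sigma^2+V$, with $V$ as follows.*

| Attack strength | $V$ |
|---|---|
| $r\le r_0/\sqrt d$ | $r^2s^{2/q}$ |
| $r_0/\sqrt d\le r\le d^{-1/q-1/2}$ | $s/d^2$ |
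| $d^{-1/q-1/2}\le r\le d^{-1/q}$ | $r^2s\,d^{2/q-1}$ |
| $r\ge d^{-1/q}$ | $s/d$ |

For $p<2$ and $s\ll d$, two new phases appear. The breakdown radius moves to $d^{-1/q}$ and no longer depends on the sparsity.

### 4.2 Polynomial Spectral Decay

Consider Euclidean attacks, and let $c_k$ be the coordinates of $w_0$ in an eigenbasis of $\Sigma$. Assume $\lambda_k\asymp k^{-\beta}$ and $c_k^2\asymp k^{-\delta}$, with $\beta>1$ and $\delta\ge0$. Here constants may depend on these assumptions, but not on $d$ or $r$. Put

$$\theta=\frac{1-\delta}{\beta},\qquad\theta'=\frac{1-\delta}{\beta+1}.$$

**Theorem 6.** *For all sufficiently small $r$ and all $d\ge r^{-2/\beta}$, the following hold up to constants.*

| Regime | $E_{opt}(r)$ (Dohmatob and Scetbon) | $E_{lc}(r)$ |
|---|---|---|
| $0\le\delta<1$ | $\sigma^2+r^{2(1-\theta)}$ | between $\sigma^2+r^{2(1-\theta')}\log(1/r)^{-\theta}$ and $\sigma^2+r^{2(1-\theta')}$ |
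| $\delta=1$ | $\sigma^2+r^2\log(1/r)$ | $\sigma^2+r^2\log(1/r)$ |
| $\delta>1$ | $\sigma^2+r^2$ | $\sigma^2+r^2$ |

*For each $d$, a single law in $\mathcal P(\Sigma)$ attains the upper bound at all these values of $r$.*

Thus the critical value $\delta=1$ found by Dohmatob and Scetbon also decides whether their rate extends to all predictors and all log-concave laws. For example, when $\beta=2$ and $\delta=0$, the rate $r$ improves to $r^{4/3}$.

### 4.3 The Case of $\ell_p$ Attacks with $p>2$

Here our bounds for individual instances do not match. In the model of Section 4.1, take for $u_j$ the coordinate vectors scaled by $\sqrt d$, and take $H=\mathbb R^d$. This gives $m_-(r_0)\ge\lfloor s^{1-q/2}\rfloor$ and $m_+(r_0)\le\lceil s^{1-2/p}\rceil$. For $\ell_\infty$ attacks and $\sigma=0$, the gain at $r_0$ is therefore between orders $\sqrt s$ and $s\log(ed)$.

## 5 Concluding Remarks

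The covariance determines the robustness of linear predictors up to constants. Among log-concave laws, it also limits how much other predictors can improve on them, and for Euclidean attacks we have found this limit up to one logarithm.

**Possible Extensions.** The logarithm comes only from Lemma 1. The recent proof of the KLS conjecture (see Bizeul, Klartag and Lehec, 2026) suggests that it can be removed. The gap in Section 4.3 also remains open.

## Appendix A. Proof of Theorem 1 (Main Result)

The proof rests on the following inequality, which is proved in Appendix B.

**Proposition 1.** *Let $\nu=e^{-\Psi}dx$ be a probability measure on $\mathbb R^n$ with covariance $\Gamma$. Suppose that $\Psi$ is smooth and $\alpha I\preceq\nabla^2\Psi\preceq\alpha'I$ for some $\alpha,\alpha'>0$. Let $H$ be a subspace of codimension $m\ge1$, with orthogonal projector $\Pi_H$. If $F$ is smooth and $\Psi+F$ and $\Psi-F$ are convex, then for every $v$,*

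$$|\mathbb E_\nu\,v^\top\nabla F|\le\|v\|_{\Gamma^{-1}}\Big(\|F\|_{L^2(\nu)}+\tfrac32\sqrt m+3\alpha^{-1/2}\|\Pi_H\nabla F\|_{L^2(\nu)}\Big).$$

### A.1 Translations Are Hard to Detect

**Proposition 2.** *Let $X$ be $\alpha$-strongly log-concave on $\mathbb R^n$ with covariance $\Gamma$. Let $G_H$ be an independent standard Gaussian vector in a subspace $H$ of codimension $m\ge1$, and let $0<\varsigma\le\alpha^{-1/2}$. If $\|v\|_{\Gamma^{-1}}\le c\min(m^{-1/2},\varsigma\sqrt\alpha)$, then*

$$\mathrm{TV}(X+\varsigma G_H,\ X+\varsigma G_H+v)\le1/2.$$

*Moreover, $\mathrm{TV}(X,X+v)\le1/2$ for every log-concave $X$ with covariance $\Gamma$, whenever $\|v\|_{\Gamma^{-1}}\le c/\sqrt n$.*

*Proof.* Put $\epsilon=\|v\|_{\Gamma^{-1}}$. For $0<\eta\le\varsigma$, let $\pi=e^{-U}$ be the density of $X+\varsigma G_H+\eta G_{H^\perp}$, with independent summands. By standard properties of Gaussian convolution, $U$ is smooth and

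$$\tfrac\alpha2I\preceq\nabla^2U\preceq\varsigma^{-2}\Pi_H+\eta^{-2}\Pi_{H^\perp}.$$

For $0\le s\le1$, write $\pi_\pm(x)=\pi(x\pm sv)$ and define

$$b(s)=\int\sqrt{\pi_+\pi_-},\qquad\nu_s=e^{-\Psi}=\frac{\sqrt{\pi_+\pi_-}}{b(s)},\qquad F(x)=\frac{U(x+sv)-U(x-sv)}2.$$

Then $\Psi\pm F$ are convex, and $\Psi$ obeys the same Hessian bounds as $U$. Differentiation gives

$$D(s):=-(\log b)'(s)=\mathbb E_{\nu_s}v^\top\nabla F.$$

Suppose that $b(s)\ge1/2$. We estimate the three quantities in Proposition 1.

First, $\mathbb E_{\nu_s}\cosh F=1/b(s)\le2$, so $\mathbb E_{\nu_s}F^2\le2$.

Second, $\nu_s\le\pi_++\pi_-$. A log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation. Hence, under $\nu_s$, the density of $u^\top x$ is at most $2/\|u\|_\Gamma$, and its variance is at least $\|u\|_\Gamma^2/48$. Thus $\mathrm{Cov}(\nu_s)\succeq\Gamma/48$.

Third, $\nabla F(x)=sSv$, where $S$ is the average of $\nabla^2U$ on $[x-sv,x+sv]$. For a unit vector $e\in H$, Cauchy–Schwarz gives $(e^\top Sv)^2\le\varsigma^{-2}v^\top Sv$. Therefore $|\Pi_H\nabla F|^2\le\varsigma^{-2}v^\top\nabla F$.

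Proposition 1 now yields

$$D\le7\epsilon\Big(3\sqrt m+3\sqrt{2D/(\alpha\varsigma^2)}\Big),\qquad\text{so}\qquad D\le C\Big(\epsilon\sqrt m+\frac{\epsilon^2}{\alpha\varsigma^2}\Big)\le\frac14$$

when $c$ is small. Since $b(0)=1$, continuity gives $b(s)\ge e^{-s/4}$ on all of $[0,1]$. Consequently

$$\mathrm{TV}(\pi,\pi(\cdot-v))^2\le1-b(1/2)^2\le1/4.$$

Letting $\eta\to0$ proves the first claim.

For the second, reweight the law of $X$ by $e^{-\alpha|x|^2/2}$. Apply the first claim with $H=\{0\}$ and $\varsigma=\alpha^{-1/2}$, and let $\alpha\to0$, decreasing $c$ if necessary. ∎

### A.2 Reduction to Strongly Log-Concave Laws

**Lemma 1.** *Let $\mu$ be isotropic and log-concave on $\mathbb R^n$, $n\ge2$. Then $\mu=\mathbb E\nu$ for a random $(c/\log(en))$-strongly log-concave law $\nu$ such that, for each $v$,*

$$\mathbb P\big(\|v\|_{\mathrm{Cov}(\nu)^{-1}}\le3|v|\big)\ge1/2.$$

*Proof.* We use the stochastic localization $(\mu_t)$ of Eldan (2013), in the form used by Klartag and Lehec (2022). The law $\mu_t$ is $t$-strongly log-concave, and $\mathbb E\mu_t=\mu$. Its covariance $\Gamma_t$ satisfies $\Gamma_t\preceq I/t$ and

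$$d\Gamma_t=\sum_kT_k\,dB_{k,t}-\Gamma_t^2\,dt,\qquad T_k=\mathbb E_{\mu_t}[\bar x_k\,\bar x\bar x^\top],$$

where $B$ is a Brownian motion and $\bar x=x-\mathbb E_{\mu_t}x$. We use two known bounds.

1. Every isotropic log-concave $\xi$ satisfies $\|\mathbb E[(u^\top\xi)\xi\xi^\top]\|_{HS}^2\le8|u|^2$. This is due to Letwin (2026), building on Chen and Klartag (2026); see also Bizeul (2026, Corollary A.4).
2. We have $\mathbb P(\|\Gamma_t\|_{op}\ge2)\le e^{-1/(Ct)}$ for $t\le1/(C\log n)$. This is Lemma 5.2 of Klartag and Lehec (2022), combined with the first bound.

Let $Y_t=v^\top\Gamma_t^{-1}v$ and $\xi=\Gamma_t^{-1/2}\bar x$. By Itô's formula, the drift of $Y_t$ is

$$|v|^2+\big\|\mathbb E_{\mu_t}[(v^\top\Gamma_t^{-1/2}\xi)\,\xi\xi^\top]\,\Gamma_t^{1/2}\big\|_{HS}^2\le9\|\Gamma_t\|_{op}Y_t.$$

So $Y_t\exp(-9\int_0^t\|\Gamma_s\|_{op}ds)$ is a nonnegative supermartingale. It is at most $4|v|^2$ with probability at least $3/4$.

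The second bound and $\Gamma_s\preceq I/s$ give $\mathbb E\|\Gamma_s\|_{op}\le C$ in the stated range. For $t=c/\log(en)$, the integral is therefore at most $1/20$ with probability at least $3/4$. On both events, $Y_t\le9|v|^2$. Take $\nu=\mu_t$. ∎

### A.3 Differences of Points in a Large Set

**Proposition 3.** *Let $\mu$ be isotropic and log-concave on $\mathbb R^n$. Let $m\ge1$ be an integer, let $H$ have codimension at most $m$, and suppose that*

$$|v|\le c/\sqrt{\min\{n,m\log(en)\}}.$$

*Then every compact set $K$ with $\mu(K)>13/14$ contains points $x_0,x_1$ with*

$$x_0-x_1=sv+e,\qquad s\in[\tfrac13,1],\quad e\in H,\quad|e|\le m^{-1/2}.$$

*Proof.* If $n\le m\log(en)$, the second part of Proposition 2 shows that $K$ meets $K+v$. Otherwise $m<n$, and we may shrink $H$ to codimension exactly $m$.

Suppose that no such pair exists. Put $\varsigma=1/(10\sqrt m)$, and fix $\nu$ in the event of Lemma 1. Take independent $X\sim\nu$, $S$ uniform on $[0,1]$, and $G_H$. Set

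$$Y=X+Sv,\qquad Z=Y+\varsigma G_H,\qquad K_0=K+[0,\tfrac13]v,\qquad K_1=K+[\tfrac23,1]v.$$

In each translate of $H$, the sets $K_0$ and $K_1$ are at distance at least $10\varsigma$.

Since $Y$ is log-concave, its conditional law $\pi_Z$ given $Z$ is $\varsigma^{-2}$-strongly log-concave on $Z+H$. Under such a law, the measures of two sets at distance $\ell$ have product at most $e^{-\ell^2/(4\varsigma^2)}$, by the Prékopa–Leindler inequality. Hence $\min_i\pi_Z(K_i)\le e^{-12}$.

Let $\mathcal T=\{z:\pi_z(K_1)\ge\pi_z(K_0)\}$. Then

$$\mathbb P(Z\in\mathcal T,\,S\le\tfrac13)+\mathbb P(Z\notin\mathcal T,\,S\ge\tfrac23)\le\nu(K^c)+e^{-12}.$$

By Proposition 2, applied to $2v/3$, the laws of $Z$ given $S\le1/3$ and given $S\ge2/3$ are within $1/2$ in total variation. The left side is therefore at least $1/6$, which gives $\nu(K^c)\ge1/7$. Averaging over $\nu$ yields $\mu(K^c)\ge1/14$, a contradiction. ∎

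### A.4 Completing the Proof

Let $H$ be the subspace in the definition of $m_+=m_+(r)$, and put $\bar m=\min\{d,(m_++1)\log(ed)\}$. Let $v$ maximize $w_0^\top v$ subject to $\|v\|\le r$ and $\|v\|_{\Sigma^{-1}}\le c/\sqrt{\bar m}$. The support function of an intersection of two balls is the infimal convolution of their support functions, so

$$\Delta:=w_0^\top v=\min_w\big\{c\bar m^{-1/2}\|w-w_0\|_\Sigma+r\|w\|_\star\big\}\gtrsim\sqrt{\Phi(r,\bar m)}.$$

We claim that

$$\mu(\mathrm{err}_f\ge\Delta/6)\ge1/14.\tag{3}$$

If not, $\{\mathrm{err}_f<\Delta/6\}$ contains a compact set of measure greater than $13/14$. Apply Proposition 3 to $\Sigma^{-1/2}x$, with the subspace $\Sigma^{-1/2}(H\cap w_0^\perp)$ and $m=m_++1$. We obtain two points of this set with $x_0-x_1=sv+e$, where $w_0^\top e=0$ and $\|e\|\le r$.

The attacker can move both points to their midpoint, so $|w_0^\top(x_0-x_1)|<\Delta/3$. But this difference equals $s\Delta\ge\Delta/3$. This proves (3), and Theorem 1 follows from (2). ∎

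## Appendix B. Proof of Proposition 1

After a translation and a rotation, $\nu$ is centered and $H=\{x_1=\dots=x_m=0\}$. In this appendix, $\mathbb E$ and $\|\cdot\|_2$ refer to $\nu$ and $L^2(\nu)$. Repeated indices are summed.

### B.1 Moment Coordinates

We use the moment measure theorem with two-sided bounds.

**Lemma 2.** *There is a smooth $\varphi$ with $I/\alpha'\preceq\nabla^2\varphi\preceq I/\alpha$ whose gradient pushes $e^{-\varphi(\zeta)}d\zeta$ forward to $\nu$.*

*Proof.* The $C^{1,1}$ functions satisfying these bounds, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$, form a compact convex subset $\mathcal K$ of $C^1_{loc}$. For $\varphi\in\mathcal K$, let $\nabla\psi$ be the Brenier map from the normalized density $e^{-\varphi}$ to $\nu$.

By Caffarelli (2000), a Brenier map is $\sqrt{k_1/k_2}$-Lipschitz if the source potential has Hessian at most $k_1I$ and the target potential has Hessian at least $k_2I$. Applying this to $\nabla\psi$ and its inverse shows that $\psi$ minus its tangent plane at $0$ belongs to $\mathcal K$.

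This self-map of $\mathcal K$ is continuous, by compactness and uniqueness of Brenier maps. It has a fixed point by the Schauder–Tychonoff theorem. There $\nabla\psi-\nabla\varphi$ is constant, and the constant is zero because both gradients have mean zero. Add a constant to $\varphi$ so that $e^{-\varphi}$ integrates to one. Then

$$\log\det\nabla^2\varphi=\Psi(\nabla\varphi)-\varphi.\tag{4}$$

Interior $C^{2,\gamma}$ regularity (Caffarelli, 1990) and Schauder estimates give smoothness. ∎

Identify $x=\nabla\varphi(\zeta)$ and put $\tau=\nabla^2\varphi(\zeta)$. Write $D_i=\partial/\partial x_i$ and $\partial_i=\partial/\partial\zeta_i=\tau_{ij}D_j$. Their adjoints in $L^2(\nu)$ are $D_i^*=(D_i\Psi)-D_i$ and $\partial_i^*=x_i-\partial_i$, and

$$[D_j,D_i^*]=D_{ij}\Psi,\qquad[\partial_j,\partial_i^*]=\tau_{ij}.$$

For a smooth compactly supported vector field $Y$, these relations give

$$\mathbb E(D_i^*Y_i)^2=\mathbb E[Y^\top(D^2\Psi)Y+D_iY_j\,D_jY_i],\tag{5}$$

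$$\mathbb E(\partial_i^*Y_i)^2=\mathbb E[Y^\top\tau Y+\partial_iY_j\,\partial_jY_i].\tag{6}$$

Define $A=\partial_i^*D_i=D_i^*\partial_i=x_iD_i-\tau_{ij}D_{ij}$. Differentiating (4) twice gives, entrywise, the identity of Klartag (2014):

$$A\tau=\tau-\tau(D^2\Psi)\tau-Q,\qquad Q_{ij}=\mathrm{tr}(\tau^{-1}\partial_i\tau\,\tau^{-1}\partial_j\tau).\tag{7}$$

For a function $g$, put $\hat g=(D^2g)\tau$. This matrix is self-adjoint for the inner product defined by $\tau$. In the corresponding order, $-\hat\Psi\preceq\hat F\preceq\hat\Psi$.

A *normal frame* at a point is a constant linear change $(x,\zeta)\mapsto(Lx,L^{-\top}\zeta)$ that makes $\tau=I$ at that point. Matrix fields $R$ such as $\hat g$ transform to $L^{-\top}RL^\top$. In a normal frame, set

$$|R|^2=\sum_{i,j}R_{ij}^2,\qquad|\partial R|^2=\sum_{i,j,k}(\partial_kR_{ij})^2.$$

These quantities do not depend on the choice of normal frame. We write $\|R\|_2$ and $\|\partial R\|_2$ for the $L^2(\nu)$ norms of $|R|$ and $|\partial R|$.

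For $u\in C_c^\infty$, define

$$M=\hat u,\qquad h=(A-1)u,\qquad W_j=\partial_jh,\qquad N_{ij}=D_iW_j.$$

The matrix $N$ is also $\tau$-self-adjoint, since $\tau N=\partial^2h$. The second commutation relation gives $W_j=\partial_i^*M_{ij}$. Thus $\mathbb EW=0$, and for every smooth $g$,

$$\mathbb E[g\,Ah]=\mathbb E[W_jD_jg]=\mathbb E\,\mathrm{tr}(\hat gM).\tag{8}$$

### B.2 Two Energy Estimates

**Lemma 3** (after OpenAI, 2026). *We have $\|M\|_2\le2\|N\|_2$ and*

$$\mathbb E\,\mathrm{tr}(\hat\Psi M^2)+\tfrac12\|\partial M\|_2^2\le\|N\|_2^2.$$

*Proof.* We evaluate integrands in a normal frame in which $D^2u=\mathrm{diag}(s_i)$. Write $\varphi_{ijk}=\partial_{ijk}\varphi$ and

$$X_{ijk}:=\partial_kM_{ij}=D_{ijk}u+s_i\varphi_{ijk}\qquad\text{(no summation)}.$$

This tensor is symmetric in its last two indices.

Let $B=\tau M$. Then $W_i=D_j^*B_{ji}$, so $N_{ki}=D_j^*D_kB_{ji}+(D_{kj}\Psi)B_{ji}$. Integrating by parts,

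$$\mathbb E\,\mathrm{tr}(NM)-\mathbb E\,\mathrm{tr}(\hat\Psi M^2)=\mathbb E[D_kB_{ji}\,D_jM_{ik}]=\mathbb E\sum_{i,j,k}(X_{ijk}+s_j\varphi_{ijk})X_{ijk}.$$

Next, integrate (7) against $K=(D^2u)\tau(D^2u)$:

$$\|M\|_2^2-\mathbb E\,\mathrm{tr}(\hat\Psi M^2)=\mathbb E[\mathrm{tr}(QK)+\partial_k\tau_{ij}\,D_kK_{ij}]=\mathbb E\sum_{i,j,k}(s_i+s_j)\varphi_{ijk}X_{ijk}.$$

Twice the first integrand minus the second equals

$$\sum X_{ijk}(X_{ijk}+X_{jik})=\tfrac12\sum X_{ijk}^2+\tfrac16\sum(X_{ijk}+X_{jik}+X_{kij})^2.$$

Therefore

$$\|M\|_2^2+\mathbb E\,\mathrm{tr}(\hat\Psi M^2)+\tfrac12\|\partial M\|_2^2\le2\,\mathbb E\,\mathrm{tr}(NM)\le2\|N\|_2\|M\|_2.$$

Both claims follow. ∎

Let $J$ consist of the first $m$ columns of $I_n$. Then $P=J(J^\top\tau J)^{-1}J^\top\tau$ is the $\tau$-orthogonal projector onto their span.

**Lemma 4.** *We have $\mathbb E\,\mathrm{tr}(\hat\Psi P)+\|\partial P\|_2^2\le m$.*

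*Proof.* Differentiation gives $\partial_kP=P\tau^{-1}(\partial_k\tau)(I-P)$. Choose a normal frame in which $P$ projects onto the first $m$ coordinates. There $|\partial P|^2=\sum_{i\le m<j}\sum_k\varphi_{ijk}^2$.

For $\ell=\log\det(J^\top\tau J)$, the chain rule and (7) give

$$A\ell=m-\mathrm{tr}(\hat\Psi P)-\sum_{i\le m}\sum_{j,k}\varphi_{ijk}^2+\sum_{i,j\le m}\sum_k\varphi_{ijk}^2=m-\mathrm{tr}(\hat\Psi P)-|\partial P|^2.$$

Let $\chi_t(x)=\chi(x/t)$, where $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals one near zero. The functions $A\chi_t$, $t\ge1$, are uniformly bounded and tend to zero pointwise as $t\to\infty$. Since $\ell$ is bounded, $\mathbb E[\chi_tA\ell]=\mathbb E[\ell A\chi_t]\to0$. Fatou's lemma finishes the proof. ∎

### B.3 From Dimension to Codimension

**Lemma 5.** *For every $u\in C_c^\infty$,*

$$|\mathbb E[F\,Ah]|\le\|N\|_2\Big(\tfrac32\sqrt m+3\alpha^{-1/2}\|\Pi_H\nabla F\|_2\Big).$$

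*Proof.* If $N=0$, then $M=0$ and there is nothing to prove. Otherwise put $\rho=\|N\|_2/\sqrt m$ and $\phi(s)=s/(1+s^2/\rho^2)$. Then

$$|\phi(s)|\le\min(|s|,\rho/2),\qquad|\phi'(s)|\le1,\qquad|s-\phi(s)|\le s^2/(2\rho).$$

We use (8) with the splitting

$$M=\big(M-\phi(M)\big)+\phi(M)P+R,\qquad R=\phi(M)(I-P).$$

*First term.* In an eigenbasis of $M$, the bound $-\hat\Psi\preceq\hat F\preceq\hat\Psi$ and Lemma 3 give

$$\big|\mathbb E\,\mathrm{tr}\big(\hat F(M-\phi(M))\big)\big|\le\frac{\mathbb E\,\mathrm{tr}(\hat\Psi M^2)}{2\rho}\le\tfrac12\sqrt m\,\|N\|_2.$$

*Second term.* Write $\hat F=\hat\Psi^{1/2}O\hat\Psi^{1/2}$, where $O$ is a contraction. Cauchy–Schwarz and Lemmas 3 and 4 give

$$|\mathbb E\,\mathrm{tr}(\hat F\phi(M)P)|\le\big(\mathbb E\,\mathrm{tr}(\hat\Psi P)\big)^{1/2}\big(\mathbb E\,\mathrm{tr}(\hat\Psi M^2)\big)^{1/2}\le\sqrt m\,\|N\|_2.$$

*Third term.* In the original coordinates, the first $m$ columns of $R$ vanish. Hence

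$$\mathbb E\,\mathrm{tr}(\hat FR)=\sum_{j>m}\mathbb E[D_jF\;\partial_i^*R_{ij}].$$

Apply (6) to each column of $R$. In a normal frame, the original coordinate vectors become vectors $\xi_j$ whose Gram matrix is the original $\tau\preceq I/\alpha$. The integrand for column $j$ is at most $|R\xi_j|^2+\sum_k|(\partial_kR)\xi_j|^2$. Summing over $j$,

$$\sum_j\mathbb E(\partial_i^*R_{ij})^2\le\alpha^{-1}\big(\|R\|_2^2+\|\partial R\|_2^2\big).$$

We have $\|R\|_2\le\|M\|_2\le2\|N\|_2$. Where $M$ is diagonal, each entry of $\partial_k\phi(M)$ is the corresponding entry of $\partial_kM$ times a divided difference of the rational function $\phi$. Thus $|\partial\phi(M)|\le|\partial M|$, and

$$\|\partial R\|_2\le\|\partial M\|_2+\tfrac\rho2\|\partial P\|_2\le(\sqrt2+\tfrac12)\|N\|_2.$$

By Cauchy–Schwarz, the third term is at most $3\alpha^{-1/2}\|N\|_2\|\Pi_H\nabla F\|_2$. ∎

### B.4 Choosing the Test Function

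The operator $A$ is the weighted Laplacian of the complete metric $\tau^{-1}$. By Chernoff (1973), applied to $d+d^*$ with adjoints in $L^2(\nu)$, all powers of $A$ are essentially self-adjoint on $C_c^\infty$. So $C_c^\infty$ is a core for $A(A-1)$.

By (8), $\mathbb E[u\,A(A-1)u]=\|\hat u\|_2^2$. Approximating from the core shows that every element of the kernel of $A(A-1)$ has zero Hessian, and is therefore affine. It follows that every $g\in L^2(\nu)$ orthogonal to the affine functions is an $L^2$ limit of functions $Ah=A(A-1)u$ with $u\in C_c^\infty$.

Take $g=v^\top\nabla\Psi-v^\top\Gamma^{-1}x$. Integration by parts shows that $g$ is orthogonal to the affine functions and that

$$\|g\|_2^2=\mathbb E[v^\top(D^2\Psi)v]-\|v\|_{\Gamma^{-1}}^2.$$

By (8) and $\mathbb EW=0$, we have $\mathbb E[g\,Ah]=\mathbb E[v^\top(D^2\Psi)W]$. Applying (5) to $Y=W$ now gives

$$\|Ah-g\|_2^2=\|N\|_2^2+\mathbb E[(W-v)^\top(D^2\Psi)(W-v)]-\|v\|_{\Gamma^{-1}}^2.$$

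Hence $\limsup\|N\|_2\le\|v\|_{\Gamma^{-1}}$ as $Ah\to g$, and Lemma 5 bounds $\mathbb E[Fg]$ in the limit. Finally,

$$\mathbb E\,v^\top\nabla F=\mathbb E[Fg]+\mathbb E[F\,v^\top\Gamma^{-1}x].$$

The last term is at most $\|F\|_2\|v\|_{\Gamma^{-1}}$ in absolute value. This proves Proposition 1. ∎

## Appendix C. Proof of Theorem 2

**Lemma 6.** *Let $m_1,\dots,m_l\ge1$ be integers. Let $T$ be an $l\times k$ matrix whose absolute row and column sums are at most $1/4$. There are an isotropic log-concave vector $(t,\xi^1,\dots,\xi^l)\in\mathbb R^k\times\prod_j\mathbb R^{m_j}$ and functions $g_j$ such that*

$$\mathbb E\big(g_j(\xi^j)-(Tt)_j\big)^2\le\frac3{m_j},\qquad|g_j(\xi+e)-g_j(\xi)|\le\frac{2\|e\|_1}{\sqrt{m_j}}\quad\text{for all }\xi,e.$$

*Proof.* A standard Gaussian conditioned on $[-1,1]$ has variance $\kappa=0.29\ldots>1/4$. Let the $t_i$ be independent copies of it, rescaled to unit variance. Then $|t_i|\le2$, so

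$$R_j:=1+(Tt)_j/\sqrt{m_j}\ge1/2,\qquad\mathbb ER_j^2\le5/4.$$

Let $\xi^j=\gamma_jR_jU_j$, where the $U_j$ are uniform on the unit $\ell_1$ balls of $\mathbb R^{m_j}$, independently of each other and of $t$. Each coordinate of $U_j$ has second moment $2/((m_j+1)(m_j+2))$, and so does $1-\|U_j\|_1$.

Choose $\gamma_j$ so that the coordinates of $\xi^j$ have unit variance. Then $\gamma_j\ge m_j/2$. The joint law is invariant under a sign change of any coordinate of any $\xi^j$, so it is isotropic.

Its support is the convex set $\{\|t\|_\infty\le\kappa^{-1/2},\ \|\xi^j\|_1\le\gamma_jR_j\text{ for all }j\}$. On this set, its potential is $\kappa|t|^2/2+\sum_jm_j\log R_j$ up to a constant. The Hessian in $t$ is at least $\kappa I-4T^\top T$, which is positive because $\|T\|_{op}\le1/4$. So the law is log-concave.

Put $g_j(\xi)=\sqrt{m_j}\,(\|\xi\|_1/\gamma_j-1)$. Then

$$g_j(\xi^j)-(Tt)_j=-\sqrt{m_j}\,R_j(1-\|U_j\|_1),$$

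and both estimates follow. ∎

*Proof of Theorem 2.* Let $w$ attain $\Phi(r,m_-)$. If $m_-=1$ or $w=w_0$, the linear predictor $w$ suffices.

Otherwise put $k=\lfloor m_-/2\rfloor$ and $u_0'=(w_0-w)/\|w_0-w\|_\Sigma$. For $1\le j\le k$, choose a $\Sigma$-unit vector $u_j'$ in the span of $u_{2j-1},u_{2j}$ that is $\Sigma$-orthogonal to $u_0'$. We still have $\sum_{j=1}^k|a^\top u_j'|\le1$ whenever $\|a\|\le r$.

Complete $u_0',\dots,u_k'$ to a $\Sigma$-orthonormal basis. Give $t=x^\top u_0'$ and $\xi=(x^\top u_j')_{j=1}^k$ the law in Lemma 6, with $T=1/4$. Make the remaining coordinates independent standard Gaussians. This defines $\mu\in\mathcal P(\Sigma)$.

The predictor $f(x)=w^\top x+4\|w-w_0\|_\Sigma\,g_1(\xi)$ satisfies

$$\mathrm{err}_f(x)\le r\|w\|_\star+4\|w-w_0\|_\Sigma\big(|g_1(\xi)-t/4|+2/\sqrt k\big).$$

Squaring and using (2) proves the theorem. ∎

## Appendix D. Other Proofs

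### D.1 Proof of Theorem 3

We may take $\Sigma=\mathrm{diag}(\lambda_i)$. Write $m=m(r)$ and $\gamma=p/(2-p)$. By Theorems 1 and 2, it suffices to show that $m_+\le m+1$ and $m_-\ge m$.

If $m<d$, Hölder's inequality gives $\|e\|_p^2\le\Lambda_{m+1}\|e\|_{\Sigma^{-1}}^2$ for every $e$ supported on the indices $i>m$. Since $\Lambda_{m+1}<(m+1)r^2$, we get $m_+\le m+1$. If $m=d$, take $H=\{0\}$.

For the other bound we may assume $m\ge2$, so that $\Lambda_m\ge mr^2$. Split the indices into their residue classes $I_1,\dots,I_m$ modulo $m$. Since the $\lambda_i$ are nonincreasing, $\|(\lambda_i)_{i\in I_j}\|_\gamma\ge m^{-1/\gamma}\Lambda_m$.

The equality case of Hölder's inequality provides $u_j$ supported on $I_j$ with $\|u_j\|_\Sigma=1$ and $\|u_j\|_q^2\le m^{1/\gamma}/\Lambda_m$. For all choices of signs,

$$\Big\|\sum_j\pm u_j\Big\|_q^2\le\frac{m^{2/q+1/\gamma}}{\Lambda_m}=\frac m{\Lambda_m}\le r^{-2}.$$

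By duality, $m_-\ge m$. ∎

### D.2 Proof of Theorem 4

Part (A) follows from Theorem 1 and $\Phi(r,d)\ge\Phi(r,1)/d$.

For (B), assume $d\ge2$ and take $r=1$. Choose $w_0,v$ with $\|w_0\|_\star=\|v\|=w_0^\top v=1$. Put $\Sigma=vv^\top+K\Pi$, where $\Pi$ is the orthogonal projector onto $w_0^\perp$ and $K>0$. Then $\Sigma\succ0$, $\|w_0\|_\Sigma=1$, and

$$\Phi(1,1)\ge\min_w\{(1-w^\top v)^2+(w^\top v)^2\}=1/2.$$

A $\Sigma$-orthonormal basis of $v^\perp$ scales as $K^{-1/2}$, so $m_-(1)\ge d-1$ for large $K$. Taking $w=0$ in $\Phi$, Theorem 2 gives $E_{lc}(1)\lesssim1/(d-1)$. ∎

### D.3 Proof of Theorem 5

By symmetry and convexity, the minimizer in $\Phi$ is a multiple of $w_0$. Hence $\Phi(r,m)\asymp\min\{r^2s^{2/q},s/(dm)\}$. Also $\Lambda_k=(d-k+1)^{2/p-1}/d$, which gives

$$m(r)\asymp\min\{d,\max(1,d^{-2/q}r^{-2})\}.$$

Substituting in Theorem 3 yields the table. ∎

### D.4 Proof of Theorem 6

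We work in the eigenbasis of $\Sigma$, where

$$\Phi(r,m)=r^2\sum_k\frac{\lambda_kc_k^2}{\lambda_k+mr^2}.\tag{9}$$

*Lower bounds.* Put $n=\min\{d,\lceil Cr^{-2/(\beta-1)}\rceil\}$. For large $C$, Markov's inequality gives $|(x_k)_{k>n}|\le r/2$ with probability at least $27/28$.

Consider the reduced features

$$\tilde x=\Big(x_1,\dots,x_n,\ \eta\sum_{k>n}c_kx_k\Big),$$

omitting the last entry if $n=d$. Choose $\eta>0$ so that this entry has variance less than $\lambda_n$. The vector $\tilde x$ is log-concave with diagonal covariance, and $w_0^\top x$ is a linear function of it.

Given $f$, define $\tilde f(\tilde x)=f(\tilde x_1,\dots,\tilde x_n,0,\dots,0)$. On the event above, the error of $\tilde f$ at radius $r/2$ is at most the error of $f$ at radius $r$.

By Section D.1, the reduced problem at radius $r/2$ has $\bar m\lesssim r^{-2/(\beta+1)}\log(1/r)$. Apply (3) to it. Intersecting the two events leaves probability at least $1/28$. In (9), keep the terms with $k\le k_0$, where

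$$k_0\asymp r^{-2/(\beta+1)}\log(1/r)^{-1/\beta}.$$

For small $r$ we have $k_0\le n$, and we obtain

$$\mathbb E\,\mathrm{err}_f^2\gtrsim r^2\sum_{k\le k_0}k^{-\delta}.$$

This gives all three lower bounds.

*Upper bounds.* For $\delta\ge1$, linear predictors suffice, by (9) with $m=1$. So let $\delta<1$.

Split the indices into blocks $I_j=[2^j,2^{j+1})\cap\{1,\dots,d\}$, for $0\le j\le j_*=\lfloor\log_2d\rfloor$. Within each block, rotate the whitened coordinates $x_k/\sqrt{\lambda_k}$ so that the first one, $t_j$, satisfies

$$\sum_{k\in I_j}c_kx_k=b_jt_j,\qquad|b_j|\lesssim\omega^j,\qquad\omega:=2^{-(\beta+\delta-1)/2}<1.$$

For $1\le j<j_*$, let $\xi^j$ denote the other $2^j-1$ coordinates of the block.

Define $T_{ji}=c\,\omega^{-j}b_i$ for $i>j$, and $T_{ji}=0$ otherwise. For small $c$, the absolute row and column sums are at most $1/4$. Give $(t,(\xi^j)_j)$ the law in Lemma 6, and make any remaining coordinates independent standard Gaussians. The resulting $\mu\in\mathcal P(\Sigma)$ does not depend on $r$.

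Use the predictor

$$f_j(x)=\sum_{k<2^{j+1}}c_kx_k+c^{-1}\omega^jg_j(\xi^j).$$

An attack moves $\xi^j$ by $O(r2^{j\beta/2})$ in Euclidean norm, and $g_j$ is $2$-Lipschitz for that norm. Therefore

$$\mathbb E\,\mathrm{err}_{f_j}^2\lesssim r^22^{j(1-\delta)}+\omega^{2j}\big(2^{-j}+r^22^{j\beta}\big)\asymp r^22^{j(1-\delta)}+2^{-j(\beta+\delta)}.$$

Choose $2^j\asymp r^{-2/(\beta+1)}$. This is admissible for small $r$, because $d\ge r^{-2/\beta}$. Both terms are then of order $r^{2(1-\theta')}$. ∎
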